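Claude

*Autonomous unpublished manuscript*

Letter

# The Square-Root Privacy Cost of Exact Economic Dispatch With Independent Block Prices Over Eavesdropped Networks

Dear Editor,

This letter determines how much an eavesdropper on all links must learn when $m$ generators with non-smooth costs solve the economic dispatch problem exactly. The costs consist of unit blocks with independent prices, whose densities are bounded above and below. The demand is non-integer and well inside the feasible range, and no secret keys are shared. The optimal price and dispatch cannot be hidden. For equal capacities and large $m$, the least possible further leakage is of order $\sqrt m$ nats for the whole network, so it vanishes per generator. A subgradient iteration with summable heavy-tailed noise attains this order.

Distributed subgradient methods [1] handle non-smooth costs, but their messages depend on those costs. Xu et al. [2] proposed masking the messages of a dual subgradient method with summable noise. They bound the resulting bias and state that an eavesdropper cannot infer the states or subgradients, without measuring how much is learned. This raises three questions. Can the bias be removed? How little can an exact algorithm leak? Is noise needed at all?

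Existing approaches answer these questions only in part. The differentially private methods in [3]–[5] give up exactness. Secure selection [6] is exact but relies on cryptography. Without cryptography, most functions cannot be computed with perfect privacy [7], including second-price and double auctions [8]. The unavoidable excess has been quantified for two-party auctions [9], [10]. The closest work is by Yu et al. [11]. For median consensus, a special case of dispatch, they show that the median and each node's side of it are disclosed. They take this as the privacy benchmark and observe that their algorithm typically exceeds it. To my knowledge, the optimal gap to this benchmark was not known.

Under the assumptions above, the contributions are as follows.

1) For any priority order, an exact algorithm lets the $j$-th generator leak at most a constant times $\sqrt j$ times its capacity share.

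2) Every exact protocol leaks at least this much for some order, up to a constant factor and a bounded number of exceptional generators. Thus the benchmark of [11] is unattainable for large $m$, and the gap is $\Theta(\sqrt m)$.

3) For single-block generators and large $m$, the optimum without private randomness is $\Theta(\sqrt m\log m)$. Noise is therefore necessary for optimal privacy.

A version of the $O(\sqrt m)$ guarantee also holds without any prior, for bounded capacities and supply curves that are regular near the optimal price.

**Problem formulation:** Consider $m\ge2$ generators and the problem

$$\min_{g_i\in[0,n_i]}\ \sum_{i=1}^m f_i(g_i)\quad\text{s.t.}\quad\sum_{i=1}^m g_i=D. \tag{1}$$

Generator $i$ has $n_i$ unit blocks with private prices $b_i=(b_{i1}\le\dots\le b_{in_i})$, and $f_i$ has slope $b_{ij}$ on $[j-1,j]$. The capacities $n_i$ are public. Put $n=\sum_i n_i$ and $p_i=n_i/n$.

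Let $S_i(x)$ count the prices of generator $i$ that are at most $x$, and let $S=\sum_iS_i$. For a virtual demand $D_i$, the number $D_i-S_i(x)$ is a supergradient of the concave dual function $K_i(x)=\min_g\{f_i(g)-x(g-D_i)\}$.

*Assumption 1:* Before sorting, all $n$ prices are independent. Those of generator $i$ have a density $\varphi_i$ on $[0,1]$ with $1/\beta\le\varphi_i\le\beta$. The law of $b_i$ is denoted by $P_i$.

*Assumption 2:* $D$ is not an integer, and $q=\lceil D\rceil$ satisfies $q-1\ge\theta n$ and $n-q\ge\theta n$ for some $\theta>0$.

The optimal multiplier $\lambda^*$ is then the $q$-th smallest price. Its owner, the *marginal* generator, is the only one with a non-integer optimal output. Write $Z=(\lambda^*,g^*)$. Logarithms are natural, and $c,C$ denote positive constants that depend only on $\beta,\theta$ unless stated otherwise.

A *protocol* starts from public randomness $T_0$ and independent private randomness $\omega_1,\dots,\omega_m$, all independent of the prices. At step $k$, a speaker $i$ determined by the public record $T_{k-1}$ appends a real number. This number is any measurable function of $(T_{k-1},b_i,\omega_i)$. The eavesdropper sees the whole, possibly infinite, record $T=T_\infty$. The model covers discrete-time algorithms on time-varying directed graphs with all links tapped, since the graphs and weights can be placed in $T_0$.

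The protocol is *exact* if each generator $i$ can compute $(\lambda^*,g_i^*)$ from $(T,b_i,\omega_i)$ almost surely, for example as a limit of iterates. Its *excess leakage* is

$$L_i=I(b_i;T\mid Z,b_{-i}),\qquad L=\sum_{i=1}^m L_i, \tag{2}$$

where $I$ is mutual information and $b_{-i}$ lists the prices of the other generators.

*Lemma 1:* Under Assumptions 1 and 2, the following hold.

1) Given $T_k$, $k\le\infty$, the pairs $(b_i,\omega_i)$ are independent. A message changes only the posterior of its speaker.

2) Given $Z$, the vectors $b_i$ are independent. Generator $i$ has $\lfloor g_i^*\rfloor$ prices drawn from $\varphi_i$ restricted to $[0,\lambda^*)$ and $n_i-\lceil g_i^*\rceil$ drawn from $\varphi_i$ restricted to $(\lambda^*,1]$, all independently. It also has one price at $\lambda^*$ if it is marginal. This law is denoted by $P_i(\cdot\mid Z)$.

3) For an exact protocol, $Z$ is a function of $T$. Moreover, $L_i=I(b_i;T\mid Z)$ and $L=I(b_1,\dots,b_m;T\mid Z)$.

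*Remark 1:* Lemma 1 is a standard consequence of the product structure of protocols; compare [11], [12]. It shows that $L$ counts exactly the information disclosed beyond the unavoidable part $Z$.

**Main results:** Fix a permutation $\pi$ of the generators, called the priority order, and virtual demands with $\sum_iD_i=q-\frac12$. The algorithm runs in stages $t=1,2,\dots$ with stepsize $r_t=2^{-t}$. Put $N_t=nr_t$. In a *query* at the current price $x$, every generator publishes $e_i$, and all generators update the price:

$$e_i=S_i(x)-D_i+\sigma_i(t)\,\xi_i,\qquad x\leftarrow x-r_t\,\mathrm{sgn}\Big(\sum_i e_i\Big). \tag{3}$$

Here $\mathrm{sgn}(0)=1$, each $\xi_i$ is a fresh private sample from the density proportional to $(1+u^2)^{-4}$, and

$$\sigma_i(t)=\min\{a_{it}^{3/4},\,a_{it}^{2}\},\qquad a_{it}=N_t/\sqrt{\pi(i)}. \tag{4}$$

At $x=0$ and $x=1$, the signs $-1$ and $+1$ are used without a query.

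A stage ends when two consecutive points have opposite signs. These points form a bracket $x_t^-<x_t^+$, and the next stage starts at its midpoint. Stage 1 starts at $1/2$. After stage $t$, the price estimate is $x_t^+$ and the output estimate is

$$\hat g_i(t)=S_i(x_t^-)+(D-q+1)\big(S_i(x_t^+)-S_i(x_t^-)\big).$$

The algorithm does not use the densities $\varphi_i$. The messages can be flooded over any repeatedly strongly connected sequence of digraphs, and relaying them leaks nothing more. Reducing the step at sign changes goes back to Kesten [13], and heavy-tailed privacy noise appears in [14].

*Theorem 1:* Under Assumptions 1 and 2, algorithm (3), (4) is exact. Almost surely, the injected noise is absolutely summable and $\hat g(t)=g^*$ for all large $t$. Each stage uses at most $C$ queries in expectation, and $\mathbb E|x_t^+-\lambda^*|\le C2^{-t}$. Moreover,

$$L_i\le C\,p_i\sqrt{\pi(i)},\qquad i=1,\dots,m.$$

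The converse applies to every protocol, including those that only approximate the price.

*Theorem 2:* Under Assumptions 1 and 2, there are $\varepsilon,M_0>0$, depending only on $\beta,\theta$, with the following property. Let $A$ be a set of $M\ge M_0$ generators. Suppose that a protocol is exact, or merely that some function $\hat\lambda$ of $T$ satisfies $\Pr(|\hat\lambda-\lambda^*|\le\varepsilon\sqrt M/n)\ge0.9$. Then

$$\sum_{i\in A}\frac{L_i}{p_i}\ge c\,M^{3/2}.$$

*Corollary 1:* Under Assumptions 1 and 2, every exact protocol admits an order $\pi$ with $L_i\ge c\,p_i\sqrt{\pi(i)}$ whenever $\pi(i)\ge M_0$. If $p_{(1)}\ge\dots\ge p_{(m)}$ are the sorted shares, then

$$c\sum_{j=1}^m p_{(j)}\sqrt j-C\ \le\ \inf_{\text{exact}}L\ \le\ C\sum_{j=1}^m p_{(j)}\sqrt j. \tag{5}$$

For equal capacities and $m\ge M_0$, the infimum is $\Theta(\sqrt m)$, whatever the number of blocks per generator.

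The sum in (5) is a guessing moment in the sense of Arikan [15]. It arises as follows. To locate the price within $N$ blocks, all but about $N^2$ generators must have disclosed their supply near that price almost exactly. The $j$-th generator to do so therefore acts while about $\sqrt j$ blocks are undecided, and it pays for the chance $p_i\sqrt j$ of owning one of them.

*Theorem 3:* Let Assumptions 1 and 2 hold with all $n_i=1$, and let $m$ be large in terms of $\beta,\theta$. Among exact protocols without private randomness, the infimum of $L$ is $\Theta(\sqrt m\log m)$. Public randomness and knowledge of the densities are allowed.

The last theorem drops Assumptions 1 and 2. Let each $f_i$ be a continuous convex function on an interval of length at most $\Gamma$, and let $S_i(x)$ be the largest minimizer of $f_i(g)-xg$. For an optimal price $\lambda^*\in(0,1)$, put $S_i^0(x)=S_i(\lambda^*-)$ if $x<\lambda^*$, and $S_i^0(x)=S_i(\lambda^*)$ otherwise. Call the instance *$\Gamma$-regular* if, for every $x\in[0,1]$:

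- $|S(x)-D|\ge(1+m|x-\lambda^*|)/\Gamma$, and $S(x)>D$ exactly when $x\ge\lambda^*$;
- at most $\Gamma m|x-\lambda^*|$ generators have $S_i(x)\ne S_i^0(x)$.

*Theorem 4:* On a $\Gamma$-regular instance, run (3) with $\sum_iD_i=D$ and $\sigma_i(t)=\sqrt m\,2^{-t}$. Almost surely $x_t^\pm\to\lambda^*$, and interpolation within the bracket gives an optimal dispatch in the limit. Let $T^0$ be the record of the same algorithm with every $S_i$ replaced by $S_i^0$. Then the Kullback–Leibler divergence between the laws of the records satisfies

$$\mathrm{KL}(T\,\|\,T^0)\le C_\Gamma\sqrt m,$$

where $C_\Gamma$ depends only on $\Gamma$.

*Remark 2:* The record $T^0$ can be sampled from $\lambda^*$ and the intervals $[S_i(\lambda^*-),S_i(\lambda^*)]$ alone. Such an interval is the single point $g_i^*$ unless generator $i$ is indifferent at $\lambda^*$. Theorem 4 thus allows private block sizes and arbitrary dependence. No matching lower bound is claimed for this class, and none of the theorems asserts differential privacy.

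**Illustrative examples:** Suppose that $p_{(j)}$ is of order $j^{-s}/\sum_{l\le m}l^{-s}$. By (5), $1+\inf L$ has the following order.

| $0\le s<1$ | $s=1$ | $1<s<3/2$ | $s=3/2$ | $s>3/2$ |
|---|---|---|---|---|
| $\sqrt m$ | $\sqrt m/\log m$ | $m^{3/2-s}$ | $\log m$ | $1$ |

Next, suppose that all $\varphi_i$ coincide and that secure links join the generators into two or more groups. Each group can pool its blocks and act as one generator. Conversely, any protocol is a protocol among the groups. Hence (5) holds for the pooled costs and outputs, with the shares of the groups. In particular, pairing equal generators by secure links leaves the order $\sqrt m$ unchanged.

**Supplementary material:** All proofs follow. Prices are almost surely distinct, and null sets are ignored.

*Proof of Lemma 1:* Conditioning a product measure on a function of one factor changes only that factor. This gives 1) by induction, and by martingale convergence for $k=\infty$.

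A value of $Z$ fixes the marginal price and the number of each generator's prices on either side of it. It imposes no other constraint, so the joint density factorizes as in 2).

For 3), condition on $T$. The computed outputs are independent and sum to $D$, so their variances vanish. The prices computed by two generators are independent and equal, so they are constant. Thus $Z$ is a function of $T$. The formulas follow because the laws of $(b_1,\dots,b_m)$ given $T$ and given $Z$ are both products. ∎

*Proof of Theorem 1:* A stage visits each point of its grid $r_t\mathbb Z\cap(0,1)$ at most once. We may therefore draw the noise in advance for every stage and grid point. For such a point $x$, put $d=|x-\lambda^*|/r_t$. Let $W_i(x)$ count the non-marginal prices of generator $i$ between $x$ and $\lambda^*$, and let $W=\sum_iW_i$. The noise-free value of $\sum_ie_i$ is $\frac12+W(x)$ for $x\ge\lambda^*$, and $-\frac12-W(x)$ otherwise. Call $x$ *wrong* in stage $t$ if the noise reverses this sign.

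*Step 1: Wrong points.* By (4),

$$\sum_i\sigma_i(t)^2\le\sum_{j\le N_t^2}(N_t^2/j)^{3/4}+\sum_{j>N_t^2}(N_t^2/j)^2\le6N_t^2.$$

The $\xi_i$ are symmetric with finite sixth moment, so the total noise has sixth moment at most $CN_t^6$.

Given $Z$, the count $W(x)$ is a sum of independent indicators. Its mean is $\bar W\ge\theta N_td/\beta$, by Lemma 1 and Assumption 2. The Chernoff bound $\Pr(W\le\bar W/2\mid Z)\le e^{-\bar W/8}$ gives $\mathbb E[(\frac12+W)^{-6}\mid Z]\le C\min\{1,\bar W^{-6}\}$. Markov's inequality now yields

$$\Pr(x\text{ is wrong in stage }t\mid Z)\le C\min\{N_t^6,d^{-6}\}. \tag{6}$$

Let $\rho_t$ be the largest distance from $\lambda^*$ to a wrong point of stage $t$. Put $\rho_t=0$ if there is none, and $\rho_0=0$. The signs at the bracket give $x_t^-\le\lambda^*+\rho_t$ and $x_t^+\ge\lambda^*-\rho_t$. Both ends are therefore within $\rho_t+r_t$ of $\lambda^*$. Each stage moves monotonically, so $x$ can be queried in stage $t$ only on the event

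$$V_{t,x}=\{\max(\rho_{t-1},\rho_t)+2r_t\ge|x-\lambda^*|\}.$$

Summing (6) over the grids of stages $t-1$ and $t$ gives

$$\Pr(V_{t,x}\mid Z)\le C(1+d)^{-5}. \tag{7}$$

*Step 2: Convergence.* By (6) and (7), $\mathbb E\rho_t\le Cr_t$, and a stage has at most $C$ queries in expectation. Since $\sum_t2^tN_t^6<\infty$, almost surely only finitely many stages have a wrong point. Eventually $(x_t^-,x_t^+]$ contains $\lambda^*$ and no other price, and then $\hat g(t)=g^*$. The noise is absolutely summable because $\sum_t2^t\sigma_i(t)\le\sum_t2^tN_t^2<\infty$.

*Step 3: Leakage.* Jensen's inequality and the symmetry of $\xi$ give

$$\mathrm{KL}(\xi+s\,\|\,\xi)=4\,\mathbb E\log\frac{1+(\xi+s)^2}{1+\xi^2}\le4\log(1+s^2). \tag{8}$$

Expand $L_i$ by the chain rule. Messages of other generators contribute nothing. A message of generator $i$ contributes at most its expected divergence from any reference law determined by $Z$ and the past.

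Given $Z$, the supply $S_i(x)$ is a known number plus or minus $W_i(x)$. Let $\mu=\mathbb E[W_i(x)\mid Z]$. As reference, use (3) with $W_i(x)$ replaced by $\hat\mu$, where $\hat\mu=\mu$ if $\mu\ge1$ and $\hat\mu=0$ otherwise. Put $U=(W_i(x)-\hat\mu)^2$ and $\psi_t=\log(1+\sigma_i(t)^{-2})$. By (8), the query costs at most $4\log(1+U/\sigma_i(t)^2)$. We claim that

$$\mathbb E\big[\mathbf 1_{V_{t,x}}\log(1+U/\sigma_i(t)^2)\mid Z\big]\le C\mu\,\psi_t\,(1+d)^{-5/2}. \tag{9}$$

If $\mu\ge1$, the logarithm is at most $\psi_t\max(1,U)$, and $\mathbb E[\max(1,U)^2\mid Z]\le5\mu^2$. Cauchy–Schwarz and (7) give (9).

If $\mu<1$, then $U$ is a nonnegative integer, the logarithm is at most $\psi_tU$, and $\mathbb E[U\mid Z]\le2\mu$. Fix $Z$ and the noise. The distances of the unsorted non-marginal prices from $\lambda^*$ are independent. The variable $U$ is nonincreasing in each distance, while $\mathbf 1_{V_{t,x}}$ is nondecreasing. By Harris's inequality [16], oppositely monotone functions of independent variables have nonpositive covariance. Averaging over the noise and using (7) gives (9) again.

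Let $\underline\lambda=\min(\lambda^*,1-\lambda^*)$. Lemma 1 gives $\mu\le\beta^2p_iN_td/\underline\lambda$. By quantile coupling, $\lambda^*$ is at least $1/\beta$ times the $q$-th smallest of $n$ independent uniform variables. Hence $\mathbb E[1/\lambda^*]\le\beta n/(q-1)\le\beta/\theta$, and likewise for $1-\lambda^*$. The sum of $d(1+d)^{-5/2}$ over a grid is bounded. Summing (9) therefore gives

$$L_i\le Cp_i\sum_tN_t\psi_t=Cp_i\sqrt{\pi(i)}\,\sum_ta_{it}\log\big(1+\max\{a_{it}^{-3/2},a_{it}^{-4}\}\big).$$

The numbers $a_{it}$ halve at each stage. The terms are at most $a_{it}^{-1/2}$ when $a_{it}\ge1$, and equal $a_{it}\log(1+a_{it}^{-4})$ otherwise. The last sum is thus bounded by an absolute constant. ∎

The converse needs a lemma about one generator. For a value $y$ of $b_{-i}$, let $\Lambda_\ell(y)$ be its $(q-\ell)$-th smallest entry. For a law $Q$ of $b_i$, define

$$\Delta(Q,y)=\mathbb E_{b_i\sim Q}\,\mathrm{KL}\big(Q(\cdot\mid Z)\,\|\,P_i(\cdot\mid Z)\big),\qquad Z=Z(b_i,y).$$

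*Lemma 2:* For $\kappa,\gamma\in(0,1)$ there are $\varepsilon_0,c>0$, depending only on $\beta,\kappa,\gamma$, with the following property. Let $0\le\ell\le(1-\gamma)n_i$, $u=\Lambda_\ell(y)\ge\kappa$ and $v=\Lambda_{\ell+1}(y')>u$. Suppose that ties have $Q$-probability zero and that $Q(S_i(u)=\ell)\ge1-\varepsilon_0$. Then

$$\Delta(Q,y)+\Delta(Q,y')\ge c\min\{1,n_i(v-u)\}.$$

*Proof:* Constants in this proof depend on $\beta,\kappa,\gamma$. Put $\mu=\min\{1,n_i(v-u)\}$ and

$$E=\{S_i(u)=\ell\},\qquad B=\{S_i(v)\ge\ell+1\}.$$

When $b_{-i}=y$, the event $E$ is $\{g_i^*=\ell\}$, and $Z$ is constant on it. When $b_{-i}=y'$, the event $B$ is $\{g_i^*\ge\ell+1\}$, and $\lambda^*\le v$ on it. Given $E$, at least $\gamma n_i$ independent prices lie above $u$. Hence

$$\nu:=P_i(B\mid E)\ge1-e^{-\gamma n_i(v-u)/\beta}\ge c\mu.$$

We use the fact that $\mathrm{KL}$ dominates the sum of squared differences of root probabilities on any partition. Take $\varepsilon_0\le1/2$. If $Q(E\cap B)\le\nu/4$, then

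$$\Delta(Q,y)\ge\big(\sqrt{Q(E)\nu}-\sqrt{Q(E\cap B)}\big)^2\ge(2^{-1/2}-2^{-1})^2\nu,$$

as required.

Now let $Q(E\cap B)>\nu/4$, and take $Z=Z(b_i,y')$. Put $\alpha=P_i(E\mid Z)$ and $\alpha'=Q(E\mid Z)$. We first show that, on $B$,

$$\alpha\le\min\{C\mu,\,1-c\}. \tag{10}$$

On $B$, generator $i$ has $\ell'\ge\ell+1$ prices below $\lambda^*$. If $\lambda^*\le u$, then $\alpha=0$. Otherwise $\alpha$ is the probability that a $\mathrm{Bin}(\ell',\eta)$ variable equals $j=\ell'-\ell\ge1$. Here $\eta$ is the probability that a price below $\lambda^*$ exceeds $u$, so

$$\eta\le\min\{\beta^2(v-u)/\kappa,\ 1-\kappa/\beta\}.$$

This gives $\alpha\le\min\{1,n_i\eta\}\le C\mu$. If $j=\ell'$, then $\alpha\le\eta$. If $j<\ell'$, the two neighboring binomial probabilities have product at least $\alpha^2/4$. Their sum is then at least $\alpha$, so $\alpha\le1/2$. This proves (10).

The divergence given $Z$ is at least

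$$(\sqrt{\alpha'}-\sqrt\alpha)^2+(\sqrt{1-\alpha'}-\sqrt{1-\alpha})^2\ge\big(\sqrt{\alpha'(1-\alpha)}-\sqrt{\alpha(1-\alpha')}\big)^2.$$

Integrate over $B$ with respect to $Q$, and use (10) and the triangle inequality in $L^2$:

$$\sqrt{\Delta(Q,y')}\ge\sqrt{c\,Q(E\cap B)}-\sqrt{C\mu\,Q(B\setminus E)}\ge\sqrt{c\nu/4}-\sqrt{C\varepsilon_0\mu}.$$

A small $\varepsilon_0$ completes the proof. ∎

*Proof of Theorem 2:* We stop the protocol when the price first becomes localized, in the spirit of the frontier arguments in [17].

Put $\kappa=\theta/(4\beta)$ and $\gamma=\kappa/(4\beta)$. Take $\varepsilon_0\le\min\{0.01,\kappa/(2\beta)\}$ as in Lemma 2. Let $N=\varepsilon\sqrt M$ and $w=N/n$. The constants $C_1,C_2$ below do not depend on $\varepsilon$. We choose $\varepsilon<1$ small and then $M_0$ large, so that in particular $N\ge1$ and $w\le\kappa$.

Write $Q_k$ for the posterior given $T_k$, and $Q_k^i$ for its $b_i$-marginal. Define

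$$X_k^i=\mathbb E\big[\Delta(Q_k^i,b_{-i})\mid T_k\big].$$

By Lemma 1, $\mathbb EX_k^i=I(b_i;T_k\mid Z,b_{-i})\le L_i$. We may assume that $L_i<\infty$ for $i\in A$. Convexity of $\mathrm{KL}$ makes $X^i$ a nonnegative submartingale, so Doob's inequality gives

$$\Pr\big(\sup_kX_k^i\ge s\big)\le L_i/s,\qquad s>0. \tag{11}$$

*Step 1: Regular profiles.* Let $R$ be the event that all of the following hold.

- (a) $\lambda^*\in[2\kappa,1-2\kappa]$.
- (b) At most $C_1N$ prices lie within $w$ of $\lambda^*$.
- (c) Both $(\lambda^*-w/2,\lambda^*)$ and $(\lambda^*,\lambda^*+w/2)$ contain a price.
- (d) At least $\gamma M$ members $i$ of $A$ have at least $\gamma n_i$ prices above $1-\kappa$. The same holds for prices below $\kappa$.

Since $\mathbb ES(2\kappa)\le\theta n/2$, and symmetrically at the upper end, (a) fails with probability $O(1/n)$. Given any $Z$ satisfying (a), the count in (b) has mean at most $(1+\beta^2/(2\kappa))N$. So (b) fails with probability at most $10^{-4}$ for a suitable $C_1$. Given such a $Z$, (c) fails with probability at most $2e^{-\theta N/(2\beta)}$.

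For (d), the fraction of a generator's prices above $1-\kappa$ has mean at least $4\gamma$. It is therefore at least $\gamma$ with probability at least $3\gamma$, and likewise below $\kappa$. By independence, (d) fails with probability $O(1/M)$.

Thus $\Pr(R)\ge0.999$. By Doob's inequality, with probability at least $0.9$ we have $Q_k(R)\ge0.99$ for all $k$.

*Step 2: Stopping.* Call the intervals $[jw,(j+1)w]$, $j\in\mathbb Z$, cells. Let $\tau$ be the first $k$ for which some cell $J$ has $Q_k(\lambda^*\in J)\ge1/4$.

With probability at least $1/2$, we have $Q_\infty(|\hat\lambda-\lambda^*|\le w)\ge0.8$. For an exact protocol, take $\hat\lambda=\lambda^*$. One of three cells then has mass above $1/4$, and martingale convergence gives $\tau<\infty$.

Call a record *good* if $\tau<\infty$ and $Q_k(R)\ge0.99$ for all $k$. Good records have probability at least $0.4$. Fix one, together with its cell $J$.

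*Step 3: Most generators have committed.* The event $R\cap\{\lambda^*\in J\}$ has $Q_\tau$-probability at least $0.24$, so $J\subset[\kappa,1-\kappa]$. On this event, $J$ contains at most $C_1N$ prices. The number of prices below $J$ then takes one of at most $C_1N$ values, so some value has probability at least $0.24/(C_1N)$.

The Kolmogorov–Rogozin inequality [18] states that independent integer variables $\zeta_i$ satisfy, with an absolute constant $C_0$,

$$\max_j\Pr\Big(\sum_i\zeta_i=j\Big)\le C_0\Big(\sum_i\big(1-\max_j\Pr(\zeta_i=j)\big)\Big)^{-1/2}.$$

Apply it under $Q_\tau$, with $\zeta_i$ the number of prices of generator $i$ below $J$. If $\ell_i$ is a most likely value of $\zeta_i$, we obtain $\sum_iQ_\tau(\zeta_i\ne\ell_i)\le CN^2$.

The number of generators with a price in $J$ is a sum of independent indicators. It is at most $C_1N$ with probability at least $0.24$, so its mean is at most $CN$ by Chebyshev's inequality.

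Let $G_i$ be the event that generator $i$ has $\ell_i$ prices below $J$ and none in $J$. With $\delta_i=1-Q_\tau(G_i)$, we have shown that

$$\sum_i\delta_i\le C_2N^2=C_2\varepsilon^2M. \tag{12}$$

Under the prior, no value of $\zeta_i$ has probability above $1-\kappa/\beta$. For small $\varepsilon$, (12) therefore forces $\tau\ge1$.

*Step 4: The price was still uncertain.* Under $Q_{\tau-1}$, the cell $J$ and its two neighbors have total mass below $3/4$. Hence $\lambda^*$ lies at distance at least $w$ from $J$, on one fixed side, with probability at least $1/8$. The reflection $x\mapsto1-x$, $D\mapsto n-D$ preserves the assumptions, $R$ and $\Delta$. We may thus assume that

$$Q_{\tau-1}(\lambda^*\ge\max J+w)\ge1/8. \tag{13}$$

By (12) and Markov's inequality, with $Q_\tau$-probability at least $1/2$ at most $2C_2N^2$ of the events $G_i$ fail. Some profile in $R$ has this property. By (d), at least $\gamma M-2C_2N^2$ members of $A$ therefore satisfy $\ell_i\le(1-\gamma)n_i$.

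From these members, remove the speaker at step $\tau$, those with $\delta_i>\varepsilon_0$, and those with $p_iN>1$. This removes at most $1+C_2N^2/\varepsilon_0+N$ generators. For small $\varepsilon$ and large $M$, at least $\gamma M/2$ remain. Call them *active*.

*Step 5: Active generators leak.* Fix an active $i$, and put $Q=Q_\tau^i=Q_{\tau-1}^i$. Define

$$\mathcal Y=\{y:\Lambda_{\ell_i}(y)\in J\},\qquad\mathcal Y'=\{y':\Lambda_{\ell_i+1}(y')\ge\max J+w/2\}.$$

On $G_i\cap\{\lambda^*\in J\}$ we have $\lambda^*=\Lambda_{\ell_i}(b_{-i})$. Hence $Q_\tau(b_{-i}\in\mathcal Y)\ge1/4-\varepsilon_0\ge0.1$.

Next, suppose that $R$, $G_i$ and the event in (13) all hold. By (c), at most $q-2$ prices are at most $\max J+w/2$. At least $\ell_i$ of them belong to generator $i$, so $b_{-i}\in\mathcal Y'$. Hence $Q_{\tau-1}(b_{-i}\in\mathcal Y')\ge1/8-0.01-\varepsilon_0\ge0.1$.

Lemma 2 applies to almost every pair $y\in\mathcal Y$, $y'\in\mathcal Y'$, with $v-u\ge w/2$. Since $n_iw=p_iN\le1$, it gives $\Delta(Q,y)+\Delta(Q,y')\ge cp_iN$. Averaging over $y$ and $y'$ yields

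$$X_\tau^i+X_{\tau-1}^i\ge cp_iN.$$

On every good record, at least $\gamma M/2$ members of $A$ thus have $\sup_kX_k^i\ge cp_iN$. Taking expectations and using (11),

$$0.2\,\gamma M\le\sum_{i\in A}\frac{L_i}{cp_iN}.$$

Since $N=\varepsilon\sqrt M$, the theorem follows. ∎

*Proof of Corollary 1:* Order the generators by increasing $L_i/p_i$. For $M\ge M_0$, Theorem 2 applied to the first $M$ of them shows that the $M$-th has $L_i/p_i\ge c\sqrt M$. Hence $L\ge c\sum_ip_i\sqrt{\pi(i)}-c\sqrt{M_0}$. The rearrangement inequality gives the left side of (5). Theorem 1, with priority by decreasing capacity, gives the right side. For equal capacities, apply Theorem 2 to all generators. ∎

*Proof of Theorem 3:* For the lower bound, follow the proof of Theorem 2 with $A$ the set of all generators. Then $w=\varepsilon/\sqrt m$, and every active $i$ has $\ell_i=0$.

Let $H(y)$ be the information $I(b_i;T\mid Z)$ computed with $T_0$ fixed and $b_{-i}=y$. The martingale $Y_k^i=\mathbb E[H(b_{-i})\mid T_k]$ has mean $L_i$, which we may assume finite.

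Fix a good record, an active $i$, and a pair $y\in\mathcal Y$, $y'\in\mathcal Y'$. As in Lemma 2, put $E=\{b_i>u\}$ and $B=\{b_i\le v\}$. These are level sets of $Z(\cdot,y)$ and $Z(\cdot,y')$ respectively, and each has $P_i$-measure at least $\kappa/\beta$.

Let $F$ be the set of prices for which generator $i$ would have sent its observed messages up to step $\tau$. Then $Q(F)=1$. There is no private randomness, so $Q=P_i(\cdot\mid F)$ whenever $P_i(F)>0$. Moreover, with the other prices fixed at $y$ or $y'$, the record determines whether $b_i\in F$.

If $P_i(F\mid E)<1/2$, then $\Delta(Q,y)\ge Q(E)\log2$. Otherwise, put $a=1-P_i(F\mid E)\le1/2$ and $a'=P_i(F\mid B)$. With $h$ the binary entropy function,

$$H(y)+H(y')\ge(\kappa/\beta)\big(h(a)+h(a')\big).$$

We also have

$$a+a'\ge P_i(E\cap B)\ge\frac w{2\beta},\qquad1-a'\ge P_i(E^c)-P_i(F\setminus E)\ge\frac\kappa\beta-\varepsilon_0\ge\frac\kappa{2\beta}.$$

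So one of $a,a'$ lies in $[w/(4\beta),1-\kappa/(2\beta)]$. In both cases,

$$\Delta(Q,y)+H(y)+H(y')\ge cw\log(1/w).$$

Averaging as in Step 5 gives $\sup_k(X_k^i+Y_k^i)\ge cw\log(1/w)$. Doob's inequality for $X^i+Y^i$, summed over $i$, yields $L\ge cmw\log(1/w)\ge c\sqrt m\log m$.

For the upper bound, run (3) without noise. Begin at the stage $t_0$ with $m^{-1/2}\le r_{t_0}<2m^{-1/2}$. Start at the grid point nearest the solution $\bar x$ of $\mathbb ES(\bar x)=q-\frac12$. All query points are then functions of $Z$.

Use the reference law $\mathrm{Bernoulli}(r_t)$ for $W_i(x)$. In the notation of the proof of Theorem 1, a query costs generator $i$ at most

$$\mu\log(1/r_t)+2r_t\le C(1+d)\,r_t\log(1/r_t)/\underline\lambda.$$

Put $d_0=|\bar x-\lambda^*|/r_{t_0}$. The first stage has at most $3+d_0$ queries, each with $d\le2+d_0$. Every later stage has at most two queries, each with $d\le1$.

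Hoeffding's inequality gives $\Pr(|\bar x-\lambda^*|>s)\le2e^{-2ms^2/\beta^2}$, so $\mathbb Ed_0^4\le C$. The quantile coupling used above gives $\mathbb E\underline\lambda^{-2}\le C$ for large $m$. By Cauchy–Schwarz,

$$L_i\le C\sum_{t\ge t_0}r_t\log(1/r_t)\le Cm^{-1/2}\log m.\qquad∎$$

*Proof of Theorem 4:* The total noise in stage $t$ has sixth moment at most $C(mr_t)^6$. The first regularity condition and Markov's inequality give (6) with $N_t=mr_t$, and hence (7). The constants now depend on $\Gamma$.

By the Borel–Cantelli lemma, the largest total noise on the stage-$t$ grid tends to zero almost surely. Thus $x_t^-<\lambda^*\le x_t^+$ eventually. Combine $S_i(x_t^-)$ and $S_i(x_t^+)$ with the convex weights that cancel the two published sums. These outputs converge to points of $[S_i(\lambda^*-),S_i(\lambda^*)]$ with total $D$, which form an optimal dispatch.

In a query at $x$, at most $\Gamma mr_td$ messages are centered differently under $T$ and $T^0$, each by at most $\Gamma$. Put $\sigma_t=\sqrt m\,r_t$. The chain rule, (7) and (8) give

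$$\mathrm{KL}(T\,\|\,T^0)\le C_\Gamma\sqrt m\sum_t\sigma_t\log(1+\Gamma^2/\sigma_t^2)\le C_\Gamma\sqrt m,$$

because $\sigma_t$ halves at each stage. ∎
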